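# A Short Proof and a Sharp Correction of the Coherence Guarantee for Joint Block Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the main theorem of [1], a support recovery guarantee for subspace correlation pursuit (SCP) when jointly $K$-block sparse signals, with blocks of length $L$, are observed through different sensing matrices in bounded noise. Its recovery condition involves a weighted average of the mutual incoherences $\gamma^{(m)}$ of the matrices. We show that the theorem is false in this generality. We then give a short proof, with the recovery condition unchanged, under the additional assumption that $(KL-1)\gamma^{(m)}\le 1$ for every matrix. The constant $1$ cannot be increased, already for $L=1$. The assumption is automatic when the incoherences are equal, and it is not needed if the algorithm discards the matrices that violate it. The proof uses only the triangle inequality, the Frobenius bound on the operator norm, and an average over the undetected blocks.

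**Keywords**—block sparse signal recovery, generalized multiple measurement vectors, greedy algorithms, mutual incoherence

## I. INTRODUCTION

Mutual incoherence gives easily checked conditions for recovering a sparse vector from few linear measurements. For orthogonal matching pursuit (OMP), such conditions were obtained in [2] without noise and in [3] with bounded noise. A simple proof for the noiseless case, based on restricted isometry estimates, is given in [4]. Finer conditions follow from estimates on projected columns [5]. The corresponding results for block sparse signals appear in [6], [7].

In the generalized multiple measurement vector (GMMV) model, several signals with a common support are observed through different matrices. For random signals, the guarantees in [8] combine a condition averaged over the matrices with mild restrictions on each matrix. The work in [1] states a deterministic guarantee for block sparse signals in terms of an averaged condition alone. Its argument treats the first iteration using the Rayleigh–Ritz principle, Gershgorin's theorem and an ordering of the blocks, and asserts that the same reasoning applies to later iterations. We know of no other argument for that statement.

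In this paper, we show that the averaged condition alone is insufficient, so that [1, Theorem 1] cannot be proved without a correction. We add a sharp restriction on the incoherence of each matrix and prove the resulting theorem with all the constants of [1] unchanged. The proof rests on one observation: in the noiseless part of the residual, each detected block carries at most a fraction $1/K$ of the sum of the block norms. This sum is therefore controlled by the average norm of the undetected blocks.

Section II gives the model. Section III states the guarantees and the counterexample, and compares the argument with earlier ones. The proofs are self-contained, and the two main ones are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, $A^*$ is the conjugate transpose of $A$, and $|S|$ is the cardinality of $S$.

## II. SYSTEM MODEL AND PROBLEM STATEMENT

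The observations are

$$
y^{(m)}=A^{(m)}x^{(m)}+w^{(m)},\qquad \|w^{(m)}\|\le\lambda,\qquad m=1,\dots,M. \tag{1}
$$

The real or complex matrix $A^{(m)}=[A_1^{(m)}\cdots A_C^{(m)}]$ has $C$ blocks of size $N\times L$, each with linearly independent columns of unit norm. The vector $x^{(m)}$ is partitioned accordingly into blocks $x_i^{(m)}$. The set $S$ of indices of its non-zero blocks is the same for all $m$, and $1\le |S|\le K$. The problem is to find $S$ from the observations.

## III. RECOVERY ALGORITHMS

### A. Subspace Correlation Pursuit

The SCP-GMMV algorithm of [1] builds a set $T$ of detected blocks.

**Step 1.** Set $T=\emptyset$ and $r^{(m)}=y^{(m)}$.

**Step 2.** Add to $T$ an index $i$ that maximizes the score
$$\Gamma_i=\sum_{m=1}^M\|A_i^{(m)*}r^{(m)}\|.$$

**Step 3.** Set $r^{(m)}=P^{(m)}y^{(m)}$, where $P^{(m)}$ is the orthogonal projector onto the orthogonal complement of the columns of the blocks $A_i^{(m)}$, $i\in T$.

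**Step 4.** Return to Step 2 unless the stopping rule is met.

If $|S|$ is known, we stop after $|S|$ iterations. Otherwise, we stop when $\sum_m\|r^{(m)}\|\le M\lambda$. Our results hold for both rules and for any way of breaking ties.

**Definition 1.** The mutual incoherence $\gamma^{(m)}$ is the largest modulus of an inner product between two distinct columns of $A^{(m)}$.

The recovery condition of [1, Theorem 1], in the form derived in Appendix A of that paper, is

$$
K<\min_{k\in S}\left\{\frac1{2L}\left(1+\frac1{\gamma_k}\right)-\frac{M\lambda}{\sqrt L\sum_m\gamma^{(m)}\|x_k^{(m)}\|}\right\},
\qquad
\gamma_k=\frac{\sum_m\gamma^{(m)}\|x_k^{(m)}\|}{\sum_m\|x_k^{(m)}\|}. \tag{2}
$$

Clearing denominators gives the following equivalent form, which also makes sense when all the $\gamma^{(m)}$ vanish:

$$
\sum_m(1+\gamma^{(m)})\|x_k^{(m)}\|>2\sum_m\left(KL\gamma^{(m)}\|x_k^{(m)}\|+\sqrt L\,\lambda\right)\qquad\forall k\in S. \tag{3}
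$$

**Theorem 1.** *In the model (1), suppose that (3) holds and that*

$$
(KL-1)\gamma^{(m)}\le1\qquad\forall m. \tag{4}
$$

*Then SCP-GMMV returns exactly $S$.*

*Proof:* See Appendix A.

There are two settings in which (4) need not be assumed. The first is when the incoherence in the first term of (2) is read as a common bound for all the matrices.

**Corollary 1.** *Suppose that (2) holds with every $\gamma_k$ replaced by a number $\gamma\ge\max_m\gamma^{(m)}$. Then SCP-GMMV returns exactly $S$. In particular, (2) alone suffices when the matrices have equal incoherence.*

*Proof:* Since $\gamma_k\le\gamma$, condition (2) holds. The hypothesis also gives $(2KL-1)\gamma<1$, which implies (4). ∎

This contains [1, Corollary 1], which concerns identical matrices. The second setting allows arbitrary matrices and adds a preprocessing step that does not depend on the observations.

**Corollary 2.** *Suppose only that (3) holds. Discard the measurements whose matrices violate (4). Then at least one measurement remains, and SCP-GMMV applied to the remaining ones returns exactly $S$.*

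*Proof:* A discarded measurement has $1+\gamma^{(m)}<KL\gamma^{(m)}$, so it contributes more to the right side of (3) than to the left. The strict inequality (3) therefore survives its removal, and the remaining sums cannot be empty. Apply Theorem 1. ∎

For the unmodified algorithm, (4) cannot be dropped, and its constant cannot be increased.

**Theorem 2.** *For every $\varepsilon>0$, there is an instance of (1) with $L=1$, $M=3$, $\lambda=0$, $N<C$, $|S|=K$ and $x^{(1)}=x^{(2)}=x^{(3)}$ such that (3) holds and $(K-1)\gamma^{(m)}<1+\varepsilon$ for all $m$, but SCP-GMMV selects an index outside $S$ within its first $K$ iterations.*

*Proof:* See Appendix B.

As the signals are identical, each $\gamma_k$ is the ordinary mean of the incoherences. The example therefore contradicts both Theorem 1 and Corollary 2 of [1].

### B. Remarks on SCP Recovery

The argument in [1] has two gaps. First, it orders the blocks by norm in the same way for all $m$, which need not be possible. Second, it reuses the estimate for the first iteration, although projection changes the coefficients of the detected blocks. A common ordering does exist in Theorem 2, so it is the second step that fails there.

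Appendix A avoids both problems by averaging over the undetected blocks. This average commutes with the sum over $m$, so no largest block has to be chosen. Under (4), it also bounds the changed coefficients. A single estimate then covers every iteration, active and inactive blocks alike, and the stopping rule. The proof needs neither the eigenvalue and restricted isometry estimates of [1], [4], [7], nor the inverse Gram matrix of [2], nor the projected column lemmas of [5]. For $M=L=1$, it yields the classical condition $(1-(2K-1)\gamma)\min_{k\in S}|x_k|>2\lambda$ of [3].

Several ingredients are known. Viewing the residual as a new sparse signal is standard [3], [4], [7]. Subtracting a multiple of the identity from the Gram matrix to make all its entries small appears in [4, Lemma 4], and [4] also bounds a maximum from below by a mean. For a single measurement vector with $L=1$, the closest estimate in terms of undetected coefficients is [5, Lemma 4]. Regular simplices, which we use in Appendix B, are a familiar source of extremal examples; see [4, Remark 1]. The step that shortens the proof here is the bound (7) below.

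### C. Subspace Matching Pursuit

The subspace matching pursuit algorithm of [1], SMP-GMMV, uses the score $\sum_m\|\Pi_i^{(m)}r^{(m)}\|$ in Step 2. Here $\Pi_i^{(m)}$ is the orthogonal projector onto the column space of $A_i^{(m)}$.

**Definition 2.** The mutual subspace incoherence $\mu^{(m)}$ is the largest value of $|u^*v|$ over unit vectors $u,v$ in the column spaces of two different blocks of $A^{(m)}$.

**Theorem 3.** *In the model (1), let $a_k^{(m)}=\|A_k^{(m)}x_k^{(m)}\|$. Suppose that $(K-1)\mu^{(m)}\le1$ for all $m$ and that*

$$
\sum_m(1+\mu^{(m)})a_k^{(m)}>2\sum_m\left(K\mu^{(m)}a_k^{(m)}+\lambda\right)\qquad\forall k\in S. \tag{5}
$$

*Then SMP-GMMV returns exactly $S$.*

*Proof:* Replace each block $A_i^{(m)}$ by an orthonormal basis $Q_i^{(m)}$ of its column space. The coefficient blocks now have norms $a_i^{(m)}$, and SMP-GMMV becomes SCP-GMMV. Every block of $Q^{(m)*}Q^{(m)}-(1+\mu^{(m)})I$ has norm at most $\mu^{(m)}$, and $\|Q_i^{(m)}\|=1$. These facts replace the two Frobenius bounds in Appendix A, which then applies with $\gamma$ replaced by $\mu$ and $L$ by $1$ in every estimate. ∎

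Condition (5) is the condition of [1, Theorem 2] with denominators cleared. When $L=1$, the two algorithms coincide and $\mu^{(m)}=\gamma^{(m)}$. Our Theorem 2 therefore shows that the added restriction is needed here too, with the same sharp constant.

## IV. CONCLUSION

We gave a short proof of the SCP-GMMV guarantee of [1] under the additional assumption $(KL-1)\gamma^{(m)}\le1$, and of the SMP-GMMV guarantee under $(K-1)\mu^{(m)}\le1$. Without these assumptions, both guarantees are false. Good sensing matrices can compensate for poor ones, but the averaged condition alone does not control the projection step.

## APPENDIX

### A. Recovery Guarantee for SCP-GMMV

Suppose that the detected set $T$ is a proper subset of $S$, possibly empty, and put $U=S\setminus T$. We show that the next selected index lies in $U$.

Fix $m$ and omit the superscript. Projection subtracts a combination of detected columns, so $PAx=Ac$ for some $c$ with $c_i=x_i$ for all $i\notin T$. Put

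$$
s=\sum_i\|c_i\|,\qquad b=\frac1{|U|}\sum_{k\in U}\|x_k\|.
$$

All entries of $A^*A-(1+\gamma)I$ have modulus at most $\gamma$, so its $L\times L$ blocks have Frobenius norm at most $L\gamma$. Applying this matrix to $c$ gives

$$
\|A_i^*PAx-(1+\gamma)c_i\|\le L\gamma s\qquad\forall i. \tag{6}
$$

For $i\in T$ we have $A_i^*P=0$, so (6) and (4) give $\|c_i\|\le L\gamma s/(1+\gamma)\le s/K$. Since $|T|\le K-|U|$,

$$
s\le (K-|U|)\frac sK+|U|\,b,\qquad\text{that is,}\qquad s\le Kb. \tag{7}
$$

The noise satisfies $\|A_i^*Pw\|\le\sqrt L\,\lambda$, because $A_i$ has Frobenius norm $\sqrt L$. Now use $r=PAx+Pw$ together with (6) and (7), and sum over $m$. For every $i\notin T$, the triangle inequality gives

$$
\Big|\Gamma_i-\sum_m(1+\gamma^{(m)})\|x_i^{(m)}\|\Big|\le E:=\sum_m\left(KL\gamma^{(m)}b^{(m)}+\sqrt L\,\lambda\right). \tag{8}
$$

Thus $\Gamma_i\le E$ for $i\notin S$, while $\Gamma_i=0$ for $i\in T$. The average over $k\in U$ of the right side of (3) is exactly $2E$. By (3) and (8), the average of $\Gamma_k$ over $U$ therefore exceeds $E$. Every maximizer lies in $U$, and so the first $|S|$ iterations select exactly $S$.

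It remains to check the residual stopping rule. While $T\ne S$,

$$
\sqrt L\sum_m\|r^{(m)}\|\ge\max_i\Gamma_i>E\ge\sqrt L\,M\lambda,
$$

so the algorithm continues. When $T=S$, each residual is $P^{(m)}w^{(m)}$ and has norm at most $\lambda$, so the algorithm stops. ∎

### B. Counterexample for SCP-GMMV

The idea is to make the detected columns of one matrix nearly dependent. Their span then contains a direction $z$ that is almost orthogonal to each of them, and removing $z$ turns the residual towards an inactive column.

*Construction.* Choose an integer $t\ge75$ such that $\theta=1/(t-1)$ satisfies $36\theta<\varepsilon$. Let $K=t+36$, and let $e_0,\dots,e_K$ be the standard basis of $\mathbb R^{K+1}$. Index the columns by $0,\dots,K$ and put

$$
U=\{1,\dots,36\},\qquad V=\{37,\dots,K\},\qquad u=\sum_{k\in U}e_k,\qquad z=\frac{u-6e_0}{\sqrt{72}}.
$$

Then $|V|=t$, $\|u\|=6$ and $\|z\|=1$. In the span of $\{e_i:i\in V\}$, choose unit vectors $v_i$, $i\in V$, forming a regular simplex. Thus $\sum_i v_i=0$ and $v_i^*v_j=-\theta$ for $i\ne j$. Define the unit vectors

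$$
d_i=\sqrt{1-\theta^2}\,v_i+\theta z,\qquad i\in V.
$$

Let $A^{(1)}=A^{(2)}=I$, and obtain $A^{(3)}$ from $I$ by replacing $e_i$ with $d_i$ for each $i\in V$. The common signal equals $10$ on $V$, $1$ on $U$, and $0$ at index $0$. Hence $S=U\cup V$. There is no noise.

*The hypotheses hold.* For $i\ne j$ in $V$, the inner product $d_i^*d_j=\theta^2-\theta(1-\theta^2)$ is a difference of two numbers in $[0,\theta]$. Also $|d_i^*e_k|\le\theta$ for $k\notin V$. Hence $\gamma^{(3)}\le\theta$, while $\gamma^{(1)}=\gamma^{(2)}=0$. Condition (3) reduces to $(2K-1)\gamma^{(3)}<3$, which holds because $2t+71<3(t-1)$. Moreover,

$$
(K-1)\gamma^{(3)}\le1+36\theta<1+\varepsilon.
$$

*The first $t$ iterations select $V$.* We have $y^{(3)}=u+10t\theta z$, so at every iteration

$$
\|r^{(3)}\|\le\|y^{(3)}\|\le6+10\cdot\tfrac{75}{74}<17.
$$

Suppose that the detected set is a proper subset of $V$. An undetected index in $V$ scores at least $20$ from the two identity matrices. An index outside $V$ scores less than $2+17=19$, and a detected index scores $0$. A new element of $V$ is therefore selected.

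*Iteration $t+1$ fails.* Since $\sum_i d_i=t\theta z$, the span of the $d_i$ is the orthogonal sum of the line through $z$ and the span of the $v_i$. The vector $u$ is orthogonal to every $v_i$. Once $V$ has been detected, the residuals are thus

$$
r^{(1)}=r^{(2)}=u,\qquad r^{(3)}=u-(z^*u)z=\tfrac12u+3e_0.
$$

These are non-zero and $t<K$, so neither stopping rule has been met. Each index in $U$ scores $1+1+\frac12=\frac52$, whereas the inactive index $0$ scores $3$. The algorithm selects $0$.

*Making the system under-determined.* Let $W$ be a $p\times(p+1)$ matrix whose unit columns form a regular simplex. Replace each $A^{(m)}$ by $\operatorname{diag}(A^{(m)},W)$ and pad the signal with zeros, so that $N=C-1$. The old scores are unchanged and the new ones are zero. Each incoherence increases by at most $1/p$, so the strict inequalities in the hypotheses persist for large $p$. ∎

## REFERENCES

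[1] "Joint block sparse signal recovery problem and applications in LTE cell search," *IEEE Trans. Veh. Technol.* (The source paper. The copy used has no title page, so the title and venue are given from memory.)

[2] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.

[3] D. L. Donoho, M. Elad, and V. N. Temlyakov, "Stable recovery of sparse overcomplete representations in the presence of noise," *IEEE Trans. Inf. Theory*, vol. 52, no. 1, pp. 6–18, 2006.

[4] J. Wang and B. Shim, "A simple proof of the mutual incoherence condition for orthogonal matching pursuit," arXiv:1105.4408, 2011.

[5] C. Herzet, A. Drémeau, and C. Soussen, "Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay," arXiv:1401.7533, 2014.

[6] Y. C. Eldar, P. Kuppinger, and H. Bölcskei, "Block-sparse signals: Uncertainty relations and efficient recovery," *IEEE Trans. Signal Process.*, vol. 58, no. 6, pp. 3042–3054, 2010.

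[7] Z. Ben-Haim and Y. C. Eldar, "Near-oracle performance of greedy block-sparse estimation techniques from noisy measurements," arXiv:1009.0906, 2010.

[8] R. Heckel and H. Bölcskei, "Joint sparsity with different measurement matrices," arXiv:1210.2272, 2012.
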